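# The Limits of Data-Dependent Regret in Measurement-Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel and Hassibi bound the regret of a measurement-feedback controller by the energy or pathlength of the driving disturbance plus the energy of the measurement disturbance. We ask how far such bounds can be strengthened by placing scalar frequency weights $a$ and $b$ on the two disturbances. Our main result is the exact exponential growth rate of the optimal regret constant for the weights $a^k,b^k$, over all causal nonlinear controllers. The rate is determined by mountain-pass levels of one harmonic function. The result covers multivariable, possibly unstable plants under standard nondegeneracy assumptions, and all bounded log-integrable weights that are continuous at the marginal modes of the plant. It gives the exact exponential price of higher-order pathlength, and a sharp, plant-independent power law for separating a disturbance band from a noise band. Under two further conditions on the plant, we show that the achievability of a fixed pair of weights is governed by Carleson's corona condition. We also give counterexamples to two non-existence theorems of Goel and Hassibi and replace them with necessary and sufficient conditions.

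## I. Introduction

A data-dependent regret bound compares a causal controller $\pi$ with the optimal noncausal controller $\pi_0$, and charges the difference to the complexity of the disturbances that actually occurred. Goel and Hassibi [1] studied such bounds when $\pi$ sees only noisy measurements. They measure the driving disturbance $w$ and the measurement disturbance $v$ by energy or pathlength. These are frequency-weighted energies, with weights $1$ and $|1-z|$. It is therefore natural to seek bounds

$$J(\pi,w,v)-J(\pi_0,w)\le\gamma^2\big(\|aw\|^2+\|bv\|^2\big)\tag{1}$$

with weights that are much smaller on the signals one expects. For example, $a=|1-z|^k$ makes polynomial trends in $w$ free of charge. Let $\gamma(a,b)$ be the infimum of the achievable values of $\gamma$. When is it finite, and how quickly does it grow as the weights become more selective?

Under the assumptions of Section III, we prove that

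$$\gamma(a^k,b^k)=e^{k(\rho+o(1))},$$

and we read $\rho$ off the Poisson integral $h$ of $-\log\min(a,b)$. Where $a$ is small, the controller must imitate $\pi_0$. Where $b$ is small, it must ignore its sensor. We show that causality spreads each requirement over entire components of the set $\{h>c\}$. The exponent $\rho$ is the highest level $c$ at which the two requirements meet, or at which one of them reaches a point where it cannot be satisfied. The lower bound applies to nonlinear, time-varying controllers. Linear time-invariant controllers, possibly of infinite order, match it.

Here is one consequence. Suppose the regret may be $\varepsilon^2$ per unit energy of $w$ below frequency $\theta_1$ and of $v$ above frequency $\theta_2>\theta_1$, and $\Gamma^2$ per unit of the remaining energy. On every stabilizable and detectable plant for which $\pi_0$ is not the zero controller,

$$\Gamma\ge\varepsilon^{-\sigma/(1-\sigma)+o(1)},\qquad \sigma=\frac4\pi\arctan\sqrt{\frac{\tan(\theta_1/2)}{\tan(\theta_2/2)}},\tag{2}$$

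and a scalar plant attains this exponent. When the ratio of tangents is $1/2$, the exponent is $3.62$. On the same plant, pointwise Poisson estimates give only $0.64$.

We also find that the results of [1] can be improved in a direction that paper rules out. Regret can be bounded by the energy of $w$ and the pathlength of $v$ exactly when $1$ is not an eigenvalue of the plant, whether or not the plant is stable.

## II. Related Work

The closest work is [1], which extends the pathlength bounds of [2] to measurement-feedback control. Sabag, Lale and Hassibi [3] solve a weighted regret problem with full information and boundedly invertible weights. Liu and Seiler [4] treat output feedback with bounds that combine energy and the offline cost. Hajar, Sabag and Hassibi [5] use a benchmark that sees only the measurements. These papers compute a controller for a given criterion. They do not describe the set of achievable weights or the growth of the optimal constant.

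Poisson-integral limits on feedback are classical [6]. Estimates of that kind correspond to the exponent $\lambda$ of Section VI, which can be as small as $\rho/2$. The equivalence of linear and nonlinear $H_\infty$ control is due to Khargonekar and Poolla [7]; we prove the version we need, which allows vanishing weights, by commutant lifting [8]. Our first counterexample is a washout filter, a standard stabilization device [9].

On the analytic side, the problem is related to Carleson's corona theorem [10]. Quantitative corona estimates (see [11]) concern the worst data with a given pointwise lower bound, whereas we find the exponent for each pair of weights. Our upper bound uses Wolff's $\bar\partial$ method [12]. Critical levels of a harmonic function also govern Walsh's theory of approximation by bounded analytic functions [13]. Our lower bound uses a Wronskian to exploit the smallness of two terms at once, a device familiar from value distribution theory.

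## III. Preliminaries

The plant is

$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad y_t=Cx_t+v_t,\qquad t\in\mathbb Z,$$

with real matrices and cost $J=\sum_t(|Lx_t|^2+|u_t|^2)$. The disturbances are square-summable and vanish in the remote past, when the plant is at rest. A *causal controller* is any family of maps $u_t=\pi_t(y_{\le t})$ with $\pi_t(0)=0$. The benchmark $J(\pi_0,w)$ is the least cost of a square-summable trajectory on $\mathbb Z$ driven by $w$.

We write $z$ for the unit **delay**. Stable causal filters then form the space $H^\infty$ on the unit disc $\mathbb D$, whose boundary is $\mathbb T$. Matrix norms are denoted by $|\cdot|$, and $\kappa$ denotes a constant that may change between occurrences. Put $\Phi=z(I-zA)^{-1}$, $F=L\Phi B_u$ and $G=L\Phi B_w$. We assume (A1) throughout, and the other two conditions where stated.

- **(A1)** $(A,B_u)$ and $(A,B_w)$ are stabilizable, and $(A,C)$ and $(A,L)$ are detectable.
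- **(A2)** $F^*G$ is not identically zero on $\mathbb T$. This says that the noncausal law $-(I+F^*F)^{-1}F^*G$ is nonzero.
- **(A3)** The matrix $\begin{bmatrix}A-\mu I&B_w\\ C&0\end{bmatrix}$ has the same rank for all $|\mu|=1$.

**An equivalent approximation problem.** Let $P$ be the stabilizing solution of

$$P=L^*L+A^*PA-K^*\Sigma K,\qquad \Sigma=I+B_u^*PB_u,\qquad K=\Sigma^{-1}B_u^*PA,$$

and put $A_c=A-B_uK$. Choose $K_e$ so that $A_e=A-K_eC$ is stable. Define

$$\Phi_e=z(I-zA_e)^{-1},\qquad \Theta=z\,\Sigma^{-1/2}B_u^*(zI-A_c^*)^{-1}PB_w,$$
$$N=C\Phi_eB_w,\qquad M=I-C\Phi_eK_e,$$
$$R_w=-\Theta-\Sigma^{1/2}K\Phi_eB_w,\qquad R_v=\Sigma^{1/2}K\Phi_eK_e.$$

Write $E=[N\ \ M]$ and $R=[R_w\ \ R_v]$.

A *weight* is a bounded measurable function $a:\mathbb T\to[0,\infty)$ with $a(\bar z)=a(z)$. We set $\|aw\|^2=\frac1{2\pi}\int a^2|\hat w|^2\,d\theta$. The next two lemmas are proved in the Appendix.

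**Lemma 1.** *If a causal controller satisfies (1) for all disturbances, then some $Q\in H^\infty$ satisfies*

$$|QN-R_w|\le\gamma a,\qquad |QM-R_v|\le\gamma b\qquad\text{a.e. on }\mathbb T.\tag{3}$$

*Conversely, (3) yields a linear time-invariant controller satisfying (1) with $\sqrt2\,\gamma$ in place of $\gamma$.*

Let $Z_w$ be the set of points of $\mathbb D$ near which $QN=R_w$ has no analytic solution $Q$. Let

$$Z_v=\{1/\mu:\ \mu\text{ is an eigenvalue of }A,\ |\mu|\ge1\}.$$

Put $Q_v=R_vM^{-1}$, which represents the zero controller, and $\Psi=Q_vN-R_w$.

**Lemma 2.**

*(a) $E$ has a right inverse $E^+\in H^\infty$, and $M^{-1}N=C\Phi B_w$. The poles of $Q_v$ in $\overline{\mathbb D}$ are the points of $Z_v$.*

*(b) On $\mathbb T\setminus Z_v$, the matrix $M$ is invertible, and $\Psi$ vanishes exactly where $F^*G$ does.*

*(c) For each $\zeta\in Z_v\cap\mathbb T$ there is $\kappa_\zeta>0$, depending only on the plant, such that (3) implies $\gamma b(\zeta)\ge\kappa_\zeta$ whenever $b$ is continuous at $\zeta$.*

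*(d) Either $Z_w=\mathbb D$, or $Z_w$ is the finite set of poles in $\mathbb D$ of a rational solution $Q_w$ of $QN=R_w$. Under (A3), $Q_w$ has no poles on $\mathbb T$. The set $Z_w$ is finite if $C\Phi B_w$ has full column rank as a rational matrix, and is nonempty if $\Theta\not\equiv0$.*

*(e) Suppose the functions $Q_k$ are analytic in a disc about $z_0\in\mathbb D$, and $Q_kN\to R_w$ locally uniformly in the punctured disc. Then $z_0\notin Z_w$.*

For a scalar plant with $B_u=B_w=C=1$ and $L\ne0$, computing $R_w/N$ gives $Z_w=\{A_c\}$.

**The exponent.** Suppose $\log a$ and $\log b$ are integrable. With $\mathcal P$ denoting the Poisson integral, define

$$\alpha=\mathcal P[-\log a],\qquad\beta=\mathcal P[-\log b],\qquad h=\mathcal P[-\log\min(a,b)].$$

Then $h\ge\max(\alpha,\beta)$. Let $h_r$ be the harmonic function in $|z|<r$ with boundary values $\max(\alpha,\beta)$. Poisson integrals converge to their boundary data in $L^1$, so

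$$h_r\to h\quad\text{locally uniformly as }r\to1.\tag{4}$$

We call the weights *admissible* if they are log-integrable and continuous at each point of $Z_v\cap\mathbb T$. At those points $\alpha,\beta,h$ then extend continuously, with values in $(-\infty,\infty]$.

Let $\Omega_w(c)$ be the union of the connected components of $\{z\in\mathbb D:h(z)>c\}$ that meet $\{\alpha>c\}$. Define $\Omega_v(c)$ in the same way using $\beta$. These open sets shrink as $c$ increases. Set

$$\alpha^\sharp(z)=\sup\{c:z\in\Omega_w(c)\},\qquad \beta^\sharp(z)=\sup\{c:z\in\Omega_v(c)\}.$$

Thus $\alpha\le\alpha^\sharp\le h$ and $\beta\le\beta^\sharp\le h$. On $Z_v\cap\mathbb T$, put $\beta^\sharp=\beta$. Finally, define

$$\rho_0=\sup_{\mathbb D}\min(\alpha^\sharp,\beta^\sharp),\qquad \rho=\max\Big\{\rho_0,\ \sup_{Z_w}\alpha^\sharp,\ \sup_{Z_v}\beta^\sharp\Big\},\tag{5}$$

where $\sup\emptyset=-\infty$. The number $\rho_0$ does not depend on the plant. It is the supremum of the levels $c$ at which a path in $\{h>c\}$ joins $\{\alpha>c\}$ to $\{\beta>c\}$.

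## IV. Non-existence Results and Lower Bounds

We first show that little is lost by requiring log-integrable weights. If $\log b$ is not integrable, every measurement history can be explained by noise of arbitrarily small weighted energy.

**Theorem 1.** *Suppose $\pi$ satisfies (1) for some finite $\gamma$. If $\log b$ is not integrable, then $\pi$ is the zero controller and $A$ is stable. If $\log a$ is not integrable, then $\Theta\equiv0$.*

The case $\Theta\equiv0$ is the degenerate one in which LQR state feedback already matches $\pi_0$; see (12).

*Proof.* A nonzero function in $H^\infty$ has log-integrable modulus. If $\log b$ is not integrable, (3) therefore forces $Q=Q_v$. By Lemma 2(a), $Z_v$ is empty, so $A$ is stable.

Now take $w=0$, so that the regret is at least $|u_t|^2$. By Szegő's theorem, the span of $\{z^j:j>t\}$ is dense in $L^2(b^2d\theta)$. Any history $v_{\le t}$ thus has continuations with $\|bv\|$ arbitrarily small. Causality gives $u_t=0$. Hence $y=v$, which is arbitrary, and $\pi=0$.

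If $\log a$ is not integrable, clearing the denominators in (3) gives $QN=R_w$. Then $Z_w$ is empty, and Lemma 2(d) applies. ∎

The pathlength weight $|D|$, where $D=1-z$, is log-integrable. It constrains the controller only at frequency zero.

**Theorem 2.** *We have $\gamma(1,|D|)<\infty$ if and only if $1$ is not an eigenvalue of $A$. We have $\gamma(|D|,|D|)<\infty$ if and only if, in addition, $F(1)^*G(1)=0$.*

*Proof.* Lemma 2(c) shows that the eigenvalue condition is necessary in both cases. Assume it, and take the constant $Q=Q_v(1)$. The functions $QM-R_v$ and $QN-R_w$ are rational with no poles on $\mathbb T$. Their values at $1$ are $0$ and $\Psi(1)$. With Lemmas 1 and 2(b), this proves both sufficiency claims.

Conversely, suppose (3) holds with $a=b=|D|$, and let $z\to1$ through points where it holds. The second inequality gives $Q(z)\to Q_v(1)$. The first then gives $\Psi(1)=0$. ∎

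This contradicts Theorems 2 and 3 of [1], so we give examples that can be checked directly.

Theorem 3 of [1] excludes a bound by $\|w\|^2+\|Dv\|^2$ for every unstable plant. Take $x_{t+1}=-2x_t+u_t+w_t$, $C=L=1$, and $u_t=\frac34(y_t-y_{t-1})$. The closed loop is

$$x_{t+1}=-\tfrac54x_t-\tfrac34x_{t-1}+w_t+\tfrac34(Dv)_t.$$

Its characteristic roots have modulus $\sqrt3/2$. Hence even the total cost is at most $\kappa(\|w\|^2+\|Dv\|^2)$. The proof in [1] sets $v$ equal to an arbitrary measurement sequence and treats its pathlength as zero.

Theorem 2 of [1] excludes a bound by $\|Dw\|^2+\|Dv\|^2$ for every plant. Take $x^1_{t+1}=w_t$, $x^2_{t+1}=-x^1_t+u_t+w_t$ and $C=L=I$. The cost is $\|w\|^2+\|Dw+u\|^2+\|u\|^2$, so the zero controller has regret $\frac12\|Dw\|^2$.

We now turn to the main lower bound. The two errors in (3) are small in different regions. The key observation is that a single Wronskian can be computed from either error, and so inherits both bounds.

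**Theorem 3.** *Assume (A2). For log-integrable weights,*

$$\liminf_{k\to\infty}\frac1k\log\gamma(a^k,b^k)\ge\rho_0,$$

*where $k$ is real. For admissible weights, the same holds with $\rho$ in place of $\rho_0$.*

*Proof.* Let $\nu(z)=\det(I-zA)\det(zI-A_c^*)$. For any $Q$ satisfying (3), the functions

$$Y_w=\nu(QN-R_w),\qquad Y_v=\nu(QM-R_v)C\Phi B_w=\nu(Q-Q_v)N$$

belong to $H^\infty$. The inequality $\log|f|\le\mathcal P[\log|f|]$ gives

$$Y_w-Y_v=\nu\Psi,\qquad |Y_w|\le\kappa\gamma e^{-\alpha},\qquad |Y_v|\le\kappa\gamma e^{-\beta}\quad\text{in }\mathbb D.\tag{6}$$

Suppose $\gamma(a^k,b^k)<e^{ck}$ along a sequence $k\to\infty$. We show that each term in (5) is at most $c$. Let $Q_k$ be given by Lemma 1 at level $e^{ck}$, with corresponding functions $Y_{w,k}$ and $Y_{v,k}$. We claim that, locally uniformly,

$$Y_{w,k}\to0\ \text{ on }\Omega_w(c),\qquad Y_{v,k}\to0\ \text{ on }\Omega_v(c).\tag{7}$$

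Let $f_k,g_k,\psi$ be corresponding entries of $Y_{w,k},Y_{v,k},\nu\Psi$. By (6),

$$f_k-g_k=\psi,\qquad |f_k|\le\kappa e^{k(c-\alpha)},\qquad |g_k|\le\kappa e^{k(c-\beta)}.$$

If $\psi\equiv0$, put $\omega_k=f_k=g_k$. Otherwise put

$$\omega_k=f_k'\psi-f_k\psi'=g_k'\psi-g_k\psi'.$$

Fix $r<1$. The functions $\alpha,\beta$ are Lipschitz near $|z|=r$. Apply Cauchy's estimate on discs of radius $1/k$ to both expressions for $\omega_k$. For large $k$, this gives

$$|\omega_k|\le\kappa_r\,k\,e^{k(c-\max(\alpha,\beta))}\quad\text{on }|z|=r.$$

Since $\log|\omega_k|$ is subharmonic, $|\omega_k|\le\kappa_rk\,e^{k(c-h_r)}$ in $|z|<r$. Given a compact subset of $\{h>c\}$, (4) lets us choose $r$ so that $h_r>c$ on it. Thus $\omega_k\to0$ locally uniformly on $\{h>c\}$. This settles the case $\psi\equiv0$.

If $\psi\not\equiv0$, let $\Omega$ be a component of $\{h>c\}$ that meets $\{\alpha>c\}$. Removing the zeros of $\psi$ leaves a connected open set $\Omega'$. On $\Omega'$ we have $(f_k/\psi)'=\omega_k/\psi^2\to0$ locally uniformly. Also $f_k/\psi\to0$ at any point of $\Omega'$ where $\alpha>c$. Integrating along paths gives $f_k\to0$ locally uniformly on $\Omega'$, and the maximum principle extends this to $\Omega$. The argument for $g_k$ is the same, which proves (7).

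By (A2) and Lemma 2(b), $\nu\Psi$ does not vanish on any open set. So (6) and (7) show that $\Omega_w(c)$ and $\Omega_v(c)$ are disjoint. Hence $\rho_0\le c$.

By (7) and Lemma 2(e), $\Omega_w(c)$ misses $Z_w$. Hence $\alpha^\sharp\le c$ on $Z_w$.

On $\Omega_v(c)$, the analytic functions $Q_kN$ converge to $Q_vN$ locally uniformly away from the zeros of $\nu$. By the maximum principle, $Q_vN$ has no poles in $\Omega_v(c)$. Neither does $Q_v=[Q_vN\ \ R_v]E^+$. Hence $\beta^\sharp\le c$ on $Z_v\cap\mathbb D$.

Finally, let the weights be admissible and let $\zeta\in Z_v\cap\mathbb T$. Lemma 2(c) gives $e^{ck}b(\zeta)^k\ge\kappa_\zeta$, so $\beta(\zeta)\le c$. ∎

## V. Regret Bounded by Iterated Weights

In this section we show that Theorem 3 is exact. Above the level $\rho$, the regions $\Omega_w$ and $\Omega_v$ are disjoint. We use $Q_w$ on the first and $Q_v$ on the second, and cut both off along level curves of $h$. We then restore analyticity with a correction that is small wherever either weight is small.

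**Theorem 4.** *Assume (A2) and (A3), and let $a,b$ be admissible. Then*

$$\lim_{k\to\infty}\frac1k\log\gamma(a^k,b^k)=\rho\in(-\infty,\infty].$$

*Moreover, for each $c>\rho$ there is $\kappa_c$ such that linear time-invariant controllers achieve the level $\kappa_ck^2e^{ck}$ for all $k\ge1$.*

*Proof.* By Theorem 3, it suffices to prove the last assertion. Dividing both weights by $s$ adds $\log s$ to $\rho$ and multiplies $\gamma(a^k,b^k)$ by $s^k$. We may therefore assume $a,b\le1$, so that $\alpha,\beta,h,\rho\ge0$. Fix $\rho<c'<c$.

*Step 1: the regions avoid the poles.* By (5), the sets $\Omega_w(c')$ and $\Omega_v(c')$ are disjoint, and they miss $Z_w$ and $Z_v$ respectively. In particular, $\Omega_w(c)$ is empty if $Z_w=\mathbb D$, and then $Q_w$ is not needed below.

A limit point of $\Omega_w(c)$ in $\mathbb D$ satisfies $h\ge c$. A small disc about it lies in $\{h>c'\}$ and meets $\Omega_w(c')$, so the point belongs to $\Omega_w(c')$. The same holds for $\Omega_v$.

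Suppose $\zeta\in Z_v\cap\mathbb T$ were a limit point of $\Omega_v(c)$. Then $\max(\alpha(\zeta),\beta(\zeta))=h(\zeta)\ge c$. Since $\beta(\zeta)\le\rho$, we get $\alpha(\zeta)\ge c$. All points of $\mathbb D$ near $\zeta$ would then lie in $\Omega_w(c')$, contradicting disjointness.

By Lemma 2(a) and (d), it follows that $Q_w,Q_w'$ are bounded on $\Omega_w(c)$, and $Q_v,Q_v'$ are bounded on $\Omega_v(c)$. From now on, constants may depend on these bounds and on $c$, but not on $k$ or $r$.

*Step 2: a smooth solution.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $Q_\bullet$ equal $Q_w$ on $\Omega_w(c)$, $Q_v$ on $\Omega_v(c)$, and $0$ elsewhere. Put

$$Q^0=\chi\big(k(h-c)\big)\,Q_\bullet.$$

This function is smooth in $\mathbb D$, because $Q_\bullet$ is analytic on $\{h>c\}$ and the cutoff vanishes on $\{h<c+1/k\}$.

Choose $r_0<1$ so that $R_w$ has no poles in $r_0\le|z|\le1$. For $r_0\le|z|<1$,

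$$|Q^0N-R_w|\le\kappa e^{k(c-\alpha)},\qquad |Q^0M-R_v|\le\kappa e^{k(c-\beta)}.\tag{8}$$

Indeed, where $k(\alpha-c)\ge2$ we have $Q^0=Q_w$, so the first error is zero. Elsewhere that error is bounded and $e^{k(c-\alpha)}\ge e^{-2}$. The second estimate follows in the same way.

*Step 3: the correction.* Let $f$ be analytic with real part $h$. Put $\varphi=e^{-f}$, so that $|\varphi|\le1$, and define

$$V=e^{k(f-c)}\,\bar\partial Q^0=\tfrac k2\,\chi'\big(k(h-c)\big)\,\overline{f'}\,e^{k(f-c)}\,Q_\bullet.$$

On the support of $V$ we have $1\le k(h-c)\le2$. There, $|e^{k(f-c)}|\le e^2$ and $|f'|\le e^{c+2}|\varphi'|$. Since $\partial\overline{f'}=0$, we obtain

$$|V|\le\kappa k|\varphi'|,\qquad |\partial V|\le\kappa k^2\big(1+|\varphi'|^2\big).$$

The dilate $rV(rz)$ satisfies the same estimates with $\varphi(rz)$ in place of $\varphi$. Apply Wolff's theorem (Appendix B) to each of its entries. This gives $T_r$, continuous on $|z|\le r$, with $\bar\partial T_r=V$ inside and $|T_r|\le\kappa k^2$ on $|z|=r$. Therefore

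$$Q_r=Q^0-e^{k(c-f)}T_r$$

is analytic in $|z|<r$. Using (8) and $h\ge\max(\alpha,\beta)$, we find for $r>r_0$ that

$$|Q_rN-R_w|\le\kappa k^2e^{k(c-\alpha)},\qquad |Q_rM-R_v|\le\kappa k^2e^{k(c-\beta)}\quad\text{on }|z|=r.\tag{9}$$

*Step 4: passage to the boundary.* Multiply the first error in (9) by a finite Blaschke product that cancels the poles of $R_w$ in $\mathbb D$. Both inequalities then extend to $|z|<r$ by the maximum principle, since $e^{k\alpha}$ and $e^{k\beta}$ are moduli of analytic functions.

For fixed $k$, (9) and the identity $Q_r=(Q_rE)E^+$ bound $Q_r$ uniformly in $r$. Along some sequence $r\to1$, the functions $Q_r$ converge locally uniformly to some $Q\in H^\infty$. Taking radial limits gives (3) for the weights $a^k,b^k$ at level $\kappa k^2e^{ck}$. Lemma 1 completes the proof. ∎

## VI. Regret Bounded by a Fixed Pair of Weights

We next determine when (1) is achievable with some constant. For this purpose the paths in (5) can be replaced by single points. Let $a_o,b_o$ be the outer functions with boundary moduli $a,b$, so that $|a_o|=e^{-\alpha}$ and $|b_o|=e^{-\beta}$.

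**Theorem 5.** *Assume (A3), that $Z_w$ is finite, and that $F^*G\ne0$ at every point of $\mathbb T\setminus Z_v$. Let $a,b$ be admissible. Then $\gamma(a,b)<\infty$ if and only if $b>0$ on $Z_v\cap\mathbb T$ and*

$$\inf_{z\in\mathbb D}\big(|a_o(z)|+|b_o(z)|\big)>0.\tag{10}$$

*Proof.* Suppose $\gamma(a,b)<\infty$. Lemma 2(c) gives $b>0$ on $Z_v\cap\mathbb T$. If (10) fails, both $\alpha$ and $\beta$ tend to infinity along a sequence converging to some $\zeta\in\mathbb T$. By (6), $(\nu\Psi)(\zeta)=0$. Lemma 2(b) and the hypothesis then force $\zeta\in Z_v$. But $\beta$ is bounded near such a point, a contradiction.

For the converse, normalize so that $a,b\le1$, and put

$$\lambda=\max\Big\{\sup_{\mathbb D}\min(\alpha,\beta),\ \sup_{Z_w}\alpha,\ \sup_{Z_v}\beta\Big\}.$$

The hypotheses make $\lambda$ finite. We claim that $\lambda\le\rho\le2\lambda$. The first inequality is immediate from (5).

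For the second, let $c>2\lambda$. Since $h\le\alpha+\beta$, the set $\{h>c\}$ is covered by the disjoint open sets $\{\alpha>\lambda\}$ and $\{\beta>\lambda\}$. Each of its components lies in one of them. Hence $\Omega_w(c)\subset\{\alpha>\lambda\}$ and $\Omega_v(c)\subset\{\beta>\lambda\}$. These sets are disjoint and miss $Z_w$ and $Z_v$ respectively, so $\rho\le c$. Theorem 4 with $k=1$ now gives $\gamma(a,b)<\infty$. ∎

Condition (10) cannot be checked one frequency at a time. Consider the plant

$$x_{t+1}=u_t+w_t,\qquad y_t=x_t+v_t,\qquad L=1,\tag{11}$$

for which $Z_w=\{0\}$, $Z_v=\emptyset$ and $F^*G=1$. Let $a(e^{i\theta})=\cos\theta$ where $\cos\theta>0$, let $a=1$ elsewhere, and put $b(z)=a(-z)$.

At every frequency, one of the two weights equals $1$. Moreover, both $\gamma(a,1)$ and $\gamma(1,b)$ are finite. However, $\alpha+\beta=-\log|(1+z^2)/2|$, and $\alpha=\beta$ on the imaginary axis. So (10) fails as $z\to i$, and no causal controller achieves the pair $(a,b)$.

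## VII. Examples

We first evaluate the price of higher-order pathlength. Let $h_D=\mathcal P[\log^+(1/|1-z|)]$. This function is positive in $\mathbb D$ and extends continuously to $\mathbb T$, with $h_D(1)=\infty$.

**Corollary 1.** *Under (A2) and (A3),*

$$\lim_{k\to\infty}\tfrac1k\log\gamma(|D|^k,1)=\max\Big\{0,\sup_{Z_w}h_D\Big\},$$
$$\lim_{k\to\infty}\tfrac1k\log\gamma(1,|D|^k)=\max\Big\{0,\sup_{Z_v}h_D\Big\}.$$

*Proof.* Every component of $\{h>c\}$ meets $\{\alpha>c\}$ or $\{\beta>c\}$. Otherwise, replacing $h$ by $c$ on that component would give a continuous superharmonic majorant of $\max(\alpha,\beta)$. This majorant would dominate every $h_r$, contradicting (4). Hence $\max(\alpha^\sharp,\beta^\sharp)=h$ in $\mathbb D$.

In the first case, $\beta=\beta^\sharp=0$ and $h=h_D>0$. So $\alpha^\sharp=h_D$ and $\rho_0=0$. The second case is symmetric, with $\max(0,\beta)=h_D$ on $\mathbb T$. Apply Theorem 4. ∎

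Thus, unless $\Theta\equiv0$, extending the pathlength bound of [1] to $k$th differences costs at least an exponential factor. On the plant (11), $h_D(0)=0.32306\ldots$, so the optimal $\gamma^2$ is $(1.908\ldots)^{k+o(k)}$.

We next consider a low-frequency disturbance together with high-frequency noise. Here $\rho_0$ gives a lower bound that is the same for all plants.

**Lemma 3.** *Suppose $a$ is log-integrable, $a(e^{i\theta})$ is nondecreasing on $[0,\pi]$, and $b(z)=a(-z)$. Then*

$$\rho_0=h(0)=-\frac2\pi\int_0^{\pi/2}\log a(e^{i\theta})\,d\theta.$$

*Proof.* We have $h(z)=\tilde h(z^2)$, where the boundary function of $\tilde h$ is even and nonincreasing on $[0,\pi]$. Up to a constant, that function is a superposition of indicators of arcs centered at $1$. The harmonic measure of each such arc increases along $(-1,1)$. Hence $h\ge h(0)$ on the real diameter and $h\le h(0)$ on the imaginary diameter.

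The radial limits of $\alpha$ at $1$ and of $\beta$ at $-1$ equal $\operatorname{ess\,sup}(-\log a)\ge h(0)$. For $c<h(0)$, the real diameter therefore lies in both $\Omega_w(c)$ and $\Omega_v(c)$.

For $c>h(0)$, each component of $\{h>c\}$ lies in the right or the left half-disc. In the right half-disc $\beta$ is bounded. It is at most $h(0)$ on the diameter, and its boundary data on the semicircle are at most $-\log a(i)\le h(0)$. By the maximum principle, $\beta\le h(0)$ in this half-disc. Symmetrically, $\alpha\le h(0)$ in the left half-disc. So $\Omega_w(c)$ and $\Omega_v(c)$ are disjoint. ∎

**Corollary 2.** *Let $\mathcal C=0.9159\ldots$ be Catalan's constant. Under (A2),*

$$\liminf_{k\to\infty}\gamma\big(|1-z|^k,|1+z|^k\big)^{2/k}\ge e^{4\mathcal C/\pi}=3.209\ldots$$

*On the plant (11), the limit exists and equals this value.*

*Proof.* Lemma 3 and the series $-\log|1-e^{i\theta}|=\sum_{j\ge1}\cos(j\theta)/j$ give $\rho_0=2\mathcal C/\pi$. On (11), $\alpha^\sharp(0)\le h(0)$, so $\rho=\rho_0$. Apply Theorems 3 and 4. ∎

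**Corollary 3.** *Fix $0<\theta_1<\theta_2<\pi$. Let $\Gamma(\varepsilon)$ be the infimum of the $\Gamma$ for which (1) is achievable with $\gamma=1$, where $a=\varepsilon$ on $|\theta|\le\theta_1$, $b=\varepsilon$ on $\theta_2\le|\theta|\le\pi$, and each weight equals $\Gamma$ elsewhere. Under (A2), the lower bound (2) holds as $\varepsilon\to0$. For every $\theta_1,\theta_2$, it holds with equality on some stable scalar plant.*

*Proof.* Consider the weights that equal $e^{-1}$ on the respective bands and $1$ elsewhere. The number $\rho_0$ is invariant under automorphisms of the disc, and those fixing $\pm1$ rescale $\tan(\theta/2)$. We may thus make the bands symmetric, with half-length $\phi$ given by

$$\tan^2(\phi/2)=\tan(\theta_1/2)/\tan(\theta_2/2).$$

Lemma 3 gives $\rho_0=2\phi/\pi=\sigma$. This is also $h(z_0)$, where $z_0\in(-1,1)$ is the point sent to $0$.

By (6) and (A2), $\gamma(1,1)>0$. So achievable values of $\Gamma$ stay bounded away from zero as $\varepsilon\to0$, and $k=\log(\Gamma/\varepsilon)\to\infty$. The required bound is (1) for the $k$th powers of our weights, at level $\Gamma$. Theorem 3 gives $\log\Gamma\ge(\sigma-o(1))\log(\Gamma/\varepsilon)$, which is (2).

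For equality, we choose a stable scalar plant with $A_c=z_0$. If $z_0=0$, use (11). Otherwise take $B_u=B_w=C=1$, choose $A$ of the same sign as $z_0$ with $|z_0|<|A|<1$, and put $L^2=(A/z_0-1)(1-Az_0)$. Then $P=A/z_0-1$ and $A_c=z_0$. Since $\alpha^\sharp(z_0)\le h(z_0)$, we have $\rho=\sigma$. For any $c\in(\sigma,1)$ and all large $k$, Theorem 4 achieves $\Gamma=e^{ck}$ with $\varepsilon=e^{(c-1)k}$. Let $c\downarrow\sigma$. ∎

On this last plant the pointwise exponent is $\lambda=\sigma/2$. Indeed, in the symmetric coordinates $\alpha=\beta=h/2$ on the imaginary diameter, and the maximum principle applies to each half-disc as in Lemma 3. The inequality $\rho\le2\lambda$ is therefore sharp. Pointwise estimates would give the power $\sigma/(2-\sigma)<1$ in (2), whereas the true power diverges as the gap between the bands closes.

## References

[1] G. Goel and B. Hassibi, "Measurement-feedback control with optimal data-dependent regret," arXiv:2209.06425, 2022.

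[2] G. Goel and B. Hassibi, "Online estimation and control with optimal pathlength regret," *Learning for Dynamics and Control*, 2022.

[3] O. Sabag, S. Lale and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

[4] J. Liu and P. Seiler, "Robust regret optimal control," *Int. J. Robust Nonlinear Control*, vol. 34, 2024.

[5] J. Hajar, O. Sabag and B. Hassibi, "Regret-optimal control under partial observability," arXiv:2311.06433, 2023.

[6] J. Freudenberg and D. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[7] P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers," *Systems Control Lett.*, vol. 6, 1986.

[8] C. Foias and A. Frazho, *The Commutant Lifting Approach to Interpolation Problems*, Birkhäuser, 1990.

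[9] M. Hassouneh, H.-C. Lee and E. Abed, "Washout filters in feedback control: benefits, limitations and extensions," *American Control Conference*, 2004.

[10] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, 1962.

[11] S. Treil, "Estimates in the corona theorem and ideals of $H^\infty$: a problem of T. Wolff," *J. Anal. Math.*, vol. 87, 2002.

[12] J. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[13] J. L. Walsh, *Approximation by Bounded Analytic Functions*, Mémorial des Sciences Mathématiques 144, 1960.

## Appendix

### A. Deferred Proofs

*Proof of Lemma 2.* (a) Choose $K_w$ so that $A-B_wK_w$ is stable. Given a signal $e$, set

$$\xi_{t+1}=(A-B_wK_w)\xi_t-K_ee_t,\qquad w=-K_w\xi,\qquad v=e-C\xi.$$

Then $\xi=\Phi_e(B_ww-K_ev)$, so $Nw+Mv=e$. This defines $E^+$. The identities $\Phi-\Phi_e=\Phi K_eC\Phi_e=\Phi_eK_eC\Phi$ give

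$$M^{-1}=I+C\Phi K_e,\qquad M^{-1}N=C\Phi B_w,$$
$$Q_v=\Sigma^{1/2}K\Phi K_e,\qquad\Psi=\Theta+\Sigma^{1/2}K\Phi B_w.$$

The realization $(A,K_e,K)$ is stabilizable and detectable, because $A_e$ and $A_c$ are stable. So no eigenvalue with $|\mu|\ge1$ cancels in $Q_v$.

(b) The formula for $M^{-1}$ proves invertibility. On $\mathbb T\setminus Z_v$, the relation $z^{-1}\Phi=I+A\Phi$ and the Riccati equation give

$$F^*G=B_u^*(I+A\Phi)^*PB_w+(I+K\Phi B_u)^*\Sigma K\Phi B_w.$$

Also $(I+A\Phi)B_u=(I-zA_c)^{-1}B_u(I+K\Phi B_u)$. Hence

$$F^*G=(I+K\Phi B_u)^*\Sigma^{1/2}\Psi.$$

The first factor is invertible, since $\det(I+K\Phi B_u)=\det(I-zA_c)/\det(I-zA)$.

(c) Let $A\xi=\zeta^{-1}\xi$ with $\xi\ne0$. Stability of $A_e$ and $A_c$ gives $C\xi\ne0$ and $K\xi\ne0$. Since $\Phi_e(\zeta)K_eC\xi=\xi$, we have $M(\zeta)C\xi=0$ and $R_v(\zeta)C\xi=\Sigma^{1/2}K\xi$. Apply the second inequality of (3) to $C\xi$ and let $z\to\zeta$. As $Q$ is bounded, this gives $|\Sigma^{1/2}K\xi|\le\gamma b(\zeta)|C\xi|$.

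(d) Take a Smith form over the principal ideal domain of rational functions with no poles in $\overline{\mathbb D}$:

$$N=U_1\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix}U_2,\qquad R_wU_2^{-1}=[R_1\ \ R_2].$$

Here $U_1,U_2$ are invertible over this ring, and $\Lambda$ is diagonal with nonzero diagonal entries. Let $(QU_1)_1$ denote the first block of columns of $QU_1$. The equation $QN=R_w$ says that $(QU_1)_1=R_1\Lambda^{-1}$ and $R_2=0$.

If $R_2\not\equiv0$, then $Z_w=\mathbb D$. Otherwise $Z_w$ is the set of poles in $\mathbb D$ of $Q_w=[R_1\Lambda^{-1}\ \ 0]U_1^{-1}$. The block $R_2$ is absent when $N=MC\Phi B_w$ has full column rank.

The matrix in (A3) has rank $\dim x+\operatorname{rank}N(1/\mu)$. So (A3) makes $\Lambda$ invertible on $\mathbb T$, where $R_w$ has no poles.

Finally, $N/z$ and $\Phi_e/z$ are analytic in $\mathbb D$, so every pole of $\Theta/z$ belongs to $Z_w$. If $\Theta\not\equiv0$, the strictly proper function $\Theta/z$ has a pole, and it lies in $\mathbb D$.

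(e) The convergence forces $R_2\equiv0$. It also gives $(Q_kU_1)_1\to R_1\Lambda^{-1}$ locally uniformly in a smaller punctured disc. By the maximum principle, the limit is analytic at $z_0$. ∎

*Proof of Lemma 1.* We begin with the standard completion of squares (cf. [4]). For a square-summable trajectory, put $g=\Sigma^{1/2}(u+Kx)$. Summing the Riccati identity gives

$$J=\|g\|^2+\sum_t\big(2x_{t+1}^*PB_ww_t-w_t^*B_w^*PB_ww_t\big).$$

Since $x_{t+1}=A_cx_t+B_u\Sigma^{-1/2}g_t+B_ww_t$, this equals $\|g\|^2+2\langle g,\Theta w\rangle$ plus a term depending only on $w$. The benchmark may choose any $g\in\ell^2$. Therefore

$$J(\pi,w,v)-J(\pi_0,w)=\|g+\Theta w\|^2.\tag{12}$$

If the trajectory of $\pi$ is not square-summable, both sides are infinite, by detectability of $(A,L)$ and stability of $A_c$.

Introduce the observer $\hat x_{t+1}=A\hat x_t+B_uu_t+K_ee_t$, where $e=y-C\hat x$. Put $q=\Sigma^{1/2}(u+K\hat x)$. Running this recursion converts causal maps $y\mapsto u$ into causal maps $e\mapsto q$, and conversely. We have $x-\hat x=\Phi_e(B_ww-K_ev)$. With $d=(w,v)$ and $W=\operatorname{diag}(aI,bI)$, the bound (1) thus becomes

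$$\|q-Rd\|\le\gamma\|Wd\|,\qquad e=Ed.\tag{13}$$

If $Q$ satisfies (3), so does $\frac12\big(Q(z)+\overline{Q(\bar z)}\big)$, which has real coefficients. Using this filter for $e\mapsto q$ gives (13) with $\sqrt2\,\gamma$. This proves the converse assertion.

Now suppose a causal controller satisfies (13). Let $\Pi$ be the projection onto times $t\le0$, and put $\mathcal N=\{d\in\ell^2(\mathbb Z):\Pi Ed=0\}$. If $d\in\mathcal N$ vanishes in the remote past, then $\Pi q=0$, so

$$\|\Pi Rd\|\le\gamma\|Wd\|.$$

Such $d$ are dense in $\mathcal N$, because $I-E^+\Pi E$ is a bounded projection onto $\mathcal N$ that preserves vanishing in the remote past. The inequality therefore holds on all of $\mathcal N$. It extends to complex signals because the operators are real.

Consequently $X_0:Wd\mapsto\Pi Rd$ extends to an operator of norm at most $\gamma$ on the $z$-invariant space $\mathcal K=\overline{W\mathcal N}$. It satisfies $X_0z=\Pi zX_0$. Commutant lifting gives $X:\mathcal K\to\ell^2(\mathbb Z)$ with $Xz=zX$, $\Pi X=X_0$ and $\|X\|\le\gamma$.

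Extend $X$ to the closure of $\bigcup_{j\ge0}z^{-j}\mathcal K$ by $Xz^{-j}=z^{-j}X$, and by zero on the orthogonal complement. The extension commutes with $z$. It is therefore multiplication by a matrix function with $|X|\le\gamma$ a.e.

Put $Y=R-XW$, so that $\Pi Y=0$ on $\mathcal N$. The filter $E^+$ maps signals supported in $t>0$ into $\mathcal N$. Hence $Q=YE^+$ is causal, that is, $Q\in H^\infty$. The range of $I-E^+E$ also lies in $\mathcal N$, so shift invariance gives $Y(I-E^+E)=0$. Thus $R-QE=XW$, which implies (3). ∎

### B. Two Classical Theorems

**Commutant lifting** (Sz.-Nagy and Foias; see [8]). *Let $S_1,S_2$ be isometries on Hilbert spaces $\mathcal K_1,\mathcal K_2$, and let $\Pi$ be an orthogonal projection on $\mathcal K_2$ with $\Pi S_2=\Pi S_2\Pi$. Suppose a bounded operator $X_0:\mathcal K_1\to\Pi\mathcal K_2$ satisfies $X_0S_1=\Pi S_2X_0$. Then there is $X:\mathcal K_1\to\mathcal K_2$ with $XS_1=S_2X$, $\Pi X=X_0$ and $\|X\|=\|X_0\|$.*

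**Wolff's theorem** ([12, Ch. VIII, §2, and Ch. VI, §3]). *Put $dm=\log(1/|z|)\,dx\,dy$. Let $V$ be smooth near $\overline{\mathbb D}$, and suppose $|V|^2dm$ and $|\partial V|\,dm$ are Carleson measures with norms at most $c_1$ and $c_2$. Then $\bar\partial T=V$ has a solution, continuous on $\overline{\mathbb D}$ and smooth inside, with $|T|\le\kappa(\sqrt{c_1}+c_2)$ on $\mathbb T$. Moreover, $|\varphi'|^2dm$ has Carleson norm at most $\kappa\|\varphi\|_\infty^2$ for every $\varphi\in H^\infty$. The constant $\kappa$ is absolute.*
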